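# Co-Sparse Factor Regression with Fewer Observations than Relevant Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

In co-sparse factor regression, each of $r$ latent factors is built from its own set of $s$ predictors, so one response may depend on $rs$ predictors. We show that, under a Gaussian design, a polynomial-time procedure needs only $r+s\sqrt r$ observations, up to logarithmic factors. It recovers the coefficient matrix exactly from noiseless data and stably from noisy data. The factors may share predictors arbitrarily, and no spectral gap, minimum signal strength or initial estimator is required. The key is that orthogonality of the loadings makes the Gram matrix of the coefficients sparse. At a constant signal-to-noise ratio, this sample size is optimal among polynomial-time estimators, up to logarithmic factors, under the bipartite planted clique conjecture. Without noise, $r+s$ observations identify the model, yet low-degree polynomials still need about $s\sqrt r$. We also obtain the corresponding estimation rate for well-conditioned factors with moderate overlap.

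**Keywords:** computational lower bound; matching pursuit; reduced-rank regression; sample complexity; sparse singular value decomposition

## 1 Introduction

Suppose a response $y\in\mathbb R^q$ and a predictor $x\in\mathbb R^p$ satisfy $y=C^{*T}x+e$. Stacking independent observations as rows gives

$$Y=XC^*+E. \tag{1}$$

Reduced-rank regression (Anderson, 1951) assumes that $C^*$ has small rank $r$. Its row-sparse versions assume in addition that all factors use one small set of predictors (Bunea *et al.*, 2012; Chen and Huang, 2012; Ma *et al.*, 2014). Mishra *et al.* (2017) proposed a finer model, *co-sparse factor regression*:

$$C^*=U^*D^*V^{*T}=\sum_{k=1}^r d_k^*u_k^*v_k^{*T},\qquad U^{*T}\Gamma U^*=V^{*T}V^*=I_r. \tag{2}$$

Here $\Gamma=\operatorname{cov}(x)$, and each $u_k^*$ and $v_k^*$ has its own sparsity pattern. If each $u_k^*$ has $s$ nonzero entries, up to $rs$ predictors are relevant. We ask how many observations an efficient method can save by knowing that these predictors come in $r$ small groups.

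Existing theory leaves this open. The finite-sample bound of Mishra *et al.* (2017) assumes that $X^TX$ is nonsingular. The analyses of row-sparse methods, and of methods initialized by the lasso (Uematsu *et al.*, 2019), impose design conditions at the sparsity level of the whole coefficient matrix. Zheng *et al.* (2019) and Chen *et al.* (2020) analyzed sequential extraction under design conditions at the level of one layer. However, they require separated singular values and exactly orthogonal *sample* factors $Xu_k^*$. Under (2), the sample singular vectors mix the factors, and each generally involves all relevant predictors. To our knowledge, no polynomial-time method was known to recover a general $C^*$ in (2) exactly from fewer observations than there are predictors acting on one response.

Our results are as follows, with logarithmic factors omitted.

(I) With $r+s\sqrt r$ observations, a sequential procedure recovers $C^*$ exactly without noise and stably with noise (Theorem 5.1). For example, when $r=s^2$, it handles $s^3$ relevant predictors with about $s^2$ observations.

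(II) For well-conditioned factors with moderate overlap, the squared error $\sigma^2r(s\sqrt q+q)/n$ is attainable in polynomial time, where $\sigma$ is the noise level and $n$ the sample size (Theorem 5.2).

(III) The term $r$ is necessary for every method. The term $s\sqrt r$ is necessary for low-degree polynomials even without noise. With noise, it is necessary for all polynomial-time methods under a planted clique conjecture (Theorems 5.3 and 5.4).

Our approach regresses inner products of response vectors on pairs of predictors. Second moments have been used before to locate more predictors than there are observations, when the rows of the coefficient matrix are uncorrelated (Pal and Vaidyanathan, 2015; Fengler *et al.*, 2021). The coefficients themselves are not identifiable in that regime. Sharan *et al.* (2019) proved uniqueness of sparse factorizations after compression, for random factors.

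The closest work in technique is Dasarathy *et al.* (2013), who recovered a sparse matrix $\Theta$ from $A\Theta B^T$ for designed binary matrices $A$ and $B$. They showed why the nonzero entries must be spread across the rows and columns of $\Theta$. Model (2) violates this requirement when many factors share a predictor, and overcoming this is the main step in (I).

Section 2 states the model and its information limits. Section 3 introduces the Gram regression, and Section 4 gives the algorithms. Section 5 presents the upper and lower bounds, and Section 6 discusses their scope. All proofs are in the Supplementary Materials that follow.

## 2 Co-Sparse Factor Regression Model

Let $p\ge3$, $s\le p$ and $[p]=\{1,\dots,p\}$. We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the Frobenius, operator and entrywise $\ell_1$ norms. We use three conditions.

**A1.** The rows of $X$ are independent $N(0,\Gamma)$ vectors. The matrix $\Gamma$ is unknown and has eigenvalues in $[1/\kappa,\kappa]$.

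**A2.** The rows of $E$ are independent $N(0,\Sigma)$ vectors, independent of $X$. The matrix $\Sigma$ is unknown and $\Sigma\preceq\sigma^2I_q$, where $\sigma\ge0$.

**A3.** The fixed matrix $C^*$ satisfies (2), with $d_1^*\ge\dots\ge d_r^*>0$ and at most $s$ nonzero entries in each $u_k^*$.

Our upper bounds hold whether or not $V^*$ is sparse. Section 5.2 examines the role of response sparsity. Throughout, $c$ denotes a positive constant that depends only on $\kappa$ and may change between occurrences, and $a\lesssim b$ means $a\le cb$. Running times count real arithmetic operations and standard matrix decompositions.

**Proposition 2.1.** *Suppose that A1 holds, $E=0$, and there are $n$ observations.*

*(a) Under A3, exhaustive search recovers $C^*$ almost surely if $n\ge r+s$.*

*(b) There is a prior on matrices satisfying A3 under which every estimator has $\mathbb E\|\hat C-C^*\|_F^2\ge(1-n/r)\,\mathbb E\|C^*\|_F^2$.*

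*(c) If $p\ge rs$, there is a prior on matrices of rank $r$ with $rs$ nonzero rows under which every estimator has $\mathbb E\|\hat C-C^*\|_F^2\ge\{1-n/(rs)\}\,\mathbb E\|C^*\|_F^2$.*

Thus any guarantee based only on rank and row sparsity needs order $rs$ observations. Factor-specific sparsity reduces this to $r+s$ if computation is free.

## 3 Co-Sparsity Recovery via Gram Regression

### 3.1 Regression on Pairs of Predictors

For the upper bounds, suppose there are $3n$ observations, split into blocks $(X_i,Y_i)$, $i=1,2,3$, of size $n$. Define

$$A=X_1/\sqrt n,\qquad B=X_2/\sqrt n,\qquad M=Y_1Y_2^T/n,\qquad \Theta^*=C^*C^{*T}.$$

Then (1) gives

$$M=A\Theta^*B^T+N,\qquad N=\{Y_1E_2^T+E_1(X_2C^*)^T\}/n. \tag{3}$$

For $H\subset[p]$, let $S^{[H]}$ denote the matrix $S$ with its rows and columns in $H$ set to zero. Let $\mathbb R^H$ be the corresponding coordinate subspace.

**Proposition 3.1.** *Under A3, $\Theta^*$ has at most $rs^2$ nonzero entries. If predictor $j$ enters $\omega_j$ factors, row $j$ has at most $s\omega_j$ nonzero entries. For every $H$,*

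$$\operatorname{col}(C^*)\subset\operatorname{col}(\Theta^{*[H]})+\mathbb R^H, \tag{4}$$

*and the right side has dimension at most $r+|H|$.*

Equation (3) is therefore a linear model with $n^2$ equations and at most $rs^2$ nonzero coefficients. This suggests the sample size $s\sqrt r$. The unknown $V^*$ has disappeared from $\Theta^*$ because its columns are orthonormal.

### 3.2 Shared Predictors

Counting equations is not enough. A predictor that enters every factor can give $\Theta^*$ a row with order $rs$ nonzero entries. Adding a null vector of $B$ to this row leaves $A\Theta^*B^T$ unchanged. Hence the linear system cannot determine $\Theta^*$, even when its support is known.

By (4), we can do without such rows. We place their indices in a set $H$ of *hubs*, project them out of (3), and estimate their coefficients at the end. At most $rs^2/m$ rows have more than $m$ nonzero entries, so $m\approx s\sqrt r$ bounds both the number of hubs and the length of the remaining rows.

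The hubs are unknown, and their coefficients may be arbitrarily small. We find them while fitting: a predictor becomes a hub once it has been selected $m$ times.

## 4 Computation

### 4.1 Sequential Pair Extraction

Let $\mathcal G_m$ be the collection of sets $G\subset[p]^2$ with at most $m^2$ elements and at most $m$ elements in each row and column. Let $\mathcal M_m$ be the matrices supported on such a set. Write $S_G$ for $S$ with its entries outside $G$ set to zero.

For $G\in\mathcal G_m$, let $H=H(G)$ contain every $j$ for which row $j$ or column $j$ of $G$ has $m$ elements. A pair is *open* if it is outside $G$ and neither index is in $H$. Let $P_1$ and $P_2$ project onto the orthogonal complements of $\operatorname{col}(A_H)$ and $\operatorname{col}(B_H)$, where the subscript selects columns. Define

$$\mathcal A_H(S)=P_1ASB^TP_2,\qquad
\hat\Theta(G)=\operatorname*{argmin}_{\operatorname{supp}S\subset G\cap(H^c)^2}\|P_1MP_2-\mathcal A_H(S)\|_F. \tag{5}$$

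Let $R(G)$ be the residual matrix of this least squares fit.

Given $H$ and an estimate $\hat\Theta$, let $\hat\Theta_r$ be a best approximation to $\hat\Theta$ of rank at most $r$. The *refitting step* sets $\hat W=\operatorname{col}(\hat\Theta_r)+\mathbb R^H$ and computes

$$\hat C=\operatorname*{argmin}\{\|Y_3-X_3C\|_F:\ \operatorname{col}(C)\subset\hat W,\ \operatorname{rank}(C)\le r\}. \tag{6}$$

This is an ordinary reduced-rank regression.

**Algorithm 1. Sequential Pair Extraction**

Set $T=\lceil c_0rs^2\log p\rceil$, $m=\lceil\{2T(1+\log_2T)\}^{1/2}\rceil$ and $G=\emptyset$. For $t=1,\dots,T$:

1. Compute the scores $Z=A^TR(G)B$.
2. Let $k_t$ be the largest power of two dividing $t$.
3. Keeping $Z$ fixed, repeat the following $k_t$ times. If an open pair remains, add to $G$ an open pair with the largest $|Z_{ij}|$, and update $H$.

Apply (6) to $\hat\Theta(G)$ and $H(G)$.

Since $\sum_{t\le T}k_t\le T(1+\log_2T)\le m^2/2$, we always have $G\in\mathcal G_m$ and $|H|\le2|G|/m\le m$. Also, $m\lesssim s\sqrt r\log p$. Each round requires one least squares fit and one sort, so the running time is polynomial.

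The changing batch size adapts to the unknown number of entries at each magnitude. It is modeled on the restart schedule of Luby *et al.* (1993).

### 4.2 A Variant for Moderate Overlap

If each predictor enters at most $\sqrt r$ factors, hubs are unnecessary. We then use iterative hard thresholding (Blumensath and Davies, 2009) with an enlarged sparsity budget, as in Jain *et al.* (2014). Put $\alpha=4\kappa$.

**Algorithm 2. Capped Thresholding**

Set $\lambda=\lceil1+12\alpha^8\rceil$, $m=\lambda\lceil s\sqrt r\rceil$ and $\Theta_0=0$. For $t=0,\dots,T-1$:

1. Compute $Z=\Theta_t+\alpha^{-2}A^T(M-A\Theta_tB^T)B$.
2. Starting from $G=\emptyset$, visit all pairs in decreasing order of $|Z_{ij}|$. Add a pair whenever $G$ remains in $\mathcal G_m$.
3. Set $\Theta_{t+1}=Z_G$.

Apply (6) to $\Theta_T$ with $H=\emptyset$.

## 5 Theoretical Properties

### 5.1 Exact Recovery and Non-Asymptotic Error Bounds

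Define

$$\psi=\frac{\sigma^2r(s\sqrt q+q)\log^2p}{n}.$$

**Theorem 5.1.** *(Recovery under Arbitrary Overlap.) Suppose A1–A3 hold. There are constants $c_0,c_1$, depending only on $\kappa$, such that if*

$$n\ge c_1(r+s\sqrt r\log^5p), \tag{7}$$

*then, with probability at least $1-2p^{-2}$, Algorithm 1 satisfies*

$$\|\hat C-C^*\|_F^2\lesssim\|C^*\|_F\sqrt\psi+\psi.$$

*In particular, $\hat C=C^*$ when $\sigma=0$.*

The singular values may be tied or may differ by arbitrarily large factors. The algorithm uses $r$, $s$ and $\kappa$, but not $\Gamma$ or $\sigma$. Writing $\bar d^2=\|C^*\|_F^2/r$, the relative error vanishes whenever (7) holds and

$$n\gg(\sigma/\bar d)^2(s\sqrt q+q)\log^2p.$$

**Theorem 5.2.** *(Fast Rate.) Suppose A1–A3 and (7) hold, and each predictor enters at most $\sqrt r$ factors. With probability at least $1-2p^{-2}$, Algorithm 2 satisfies*

$$\|\hat C-C^*\|_F^2\lesssim(d_1^*/d_r^*)^2\psi+\sqrt r\,e^{-T/c}\|C^*\|_F^2.$$

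The rate for a row-sparse model with $rs$ relevant predictors is $\sigma^2r(rs+q)/n$, up to logarithms. For $q\asymp r$ and bounded $d_1^*/d_r^*$, Theorem 5.2 improves this by a factor of order $\min(s,\sqrt r)$, again up to logarithms.

### 5.2 Computational Lower Bounds

Our first bound uses the low-degree framework surveyed by Kunisky *et al.* (2019). Let $p\ge r^2s^2$, let $s_v$ divide $q$, and let $0<d\le1$. Draw $U^*$ and $V^*$ independently as follows.

- The columns of $U^*$ have disjoint, uniformly random supports of size $s$. Given the supports, they are independent uniform unit vectors.
- Form a block-diagonal $q\times q$ matrix with independent Haar orthogonal blocks of size $s_v$. Permute its rows uniformly and take its first $r$ columns as $V^*$.

Let $\mathbb P$ be the law of $n$ observations with $C^*=dU^*V^{*T}$, $\Gamma=I$ and $\Sigma=I-d^2V^*V^{*T}$. Let $\mathbb Q$ be the law under which all entries of $(X,Y)$ are independent standard normal.

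**Theorem 5.3.** *(Low-Degree Bound.) Suppose*

$$\tau=\frac{18L^{9/2}nd^2}{s\min(s_v,\sqrt q)}<1.$$

*Then every polynomial $g(X,Y)$ of degree at most $2L$ satisfies*

$$(\mathbb E_{\mathbb P}g-\mathbb E_{\mathbb Q}g)^2\le\frac{\tau}{1-\tau}\operatorname{var}_{\mathbb Q}(g).$$

For $q=r$ and $d=1$, the model is noiseless. If also $s_v\ge\sqrt r$, polynomials of logarithmic degree need about $s\sqrt r$ observations to separate it from pure noise. An accurate estimator would separate the two laws by predicting fresh responses. The theorem is thus evidence of computational hardness, though it concerns only polynomials.

For smaller $s_v$, the threshold becomes $ss_v$. In this family each response depends on at most $ss_v$ predictors, so separate sparse regressions attain that threshold up to logarithms.

Our second bound is a reduction. The *bipartite planted clique problem* is to distinguish a uniform binary $p_0\times q_0$ matrix from one in which a random $s\times k$ submatrix has been set to one. It is conjectured to have no polynomial-time solution when $p_0$ and $q_0$ are polynomially related, $s=o(\sqrt{p_0})$ and $k=o(\sqrt{q_0})$ (Brennan and Bresler, 2020).

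**Theorem 5.4.** *(Reduction.) Let $r\to\infty$, with $s$ polynomially related to $r$, $q=2r$, $p=rs^3$ and $2r\le n\le r^{O(1)}$. Suppose*

$$d^2\le1/2,\qquad nd^2\to\infty,\qquad nd^2\log p=o(s\sqrt r).$$

*Consider the models satisfying A1–A3 with $\kappa=2$, $\sigma=1$, all $d_k^*=d$, and disjoint predictor supports. Suppose a polynomial-time estimator based on $n$ observations satisfies*

$$\|\hat C-C^*\|_F^2\le\eta\|C^*\|_F^2$$

*with probability at least $1-\eta$ in each such model. Then bipartite planted clique with $p_0=s^3$, $q_0=r+1$ and some $k=o(\sqrt r)$ has a polynomial-time test whose two error probabilities sum to at most $5\eta+o(1)$.*

Take $d^2=1/2$ and combine this with Proposition 2.1(b). Under the conjecture, the sample size $r+s\sqrt r$ is optimal up to logarithms. Taking instead $d^2=s\sqrt r/(n\log^2p)$ shows, for $q=2r$, that the term $rs\sqrt q/n$ in Theorem 5.2 cannot be improved beyond logarithms.

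## 6 Discussion

The three sample sizes $rs$, $r+s\sqrt r$ and $r+s$ describe row sparsity, efficient use of factor-specific sparsity, and exhaustive search, respectively. When $r\ge s^2$, Algorithm 1 reaches the information limit up to logarithms, without any conjecture.

Several limitations remain. For arbitrary overlap we prove exact recovery and consistency, but not the fast rate of Theorem 5.2. Our target is $C^*$; its individual layers follow from the eigenvectors of $C^{*T}\Gamma C^*$ when $\Gamma$ is known and the $d_k^*$ are distinct. The lower bounds use tied singular values, and large gaps may make estimation easier. We have not optimized the logarithms or evaluated the algorithms numerically. Exact recovery with non-orthogonal loadings remains open.

## Supplementary Materials

### S.1 Probability Tools

We use four known results.

**(F1)** If $\Xi$ is an $a\times b$ standard Gaussian matrix, then $\|\Xi v\|_2$ lies within $\sqrt a\pm(\sqrt b+z)$ for all unit $v$, with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek, 2001).

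**(F2)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $z$ with probability at most $e^{-z^2/2}$. Hence, for fixed $Q$,

$$\|Q^TE_i\|_F\le\sigma(\sqrt q\|Q\|_F+z\|Q\|_2),\qquad \|X_iQ\|_F\le2\sqrt{\kappa n}\|Q\|_F,$$

with failure probabilities at most $e^{-z^2/2}$ and $e^{-n/2}$, respectively.

**(F3)** Let $Q$ be a random $a\times b$ matrix with $\|Q\|_2\le K$ and $\|\mathbb EQQ^T\|_2,\|\mathbb EQ^TQ\|_2\le v$. The average $\bar Q$ of $\nu$ independent copies satisfies

$$\mathbb E\|\bar Q-\mathbb EQ\|_2\le\sqrt{2v\log(a+b)/\nu}+2K\log(a+b)/(3\nu)$$

(Tropp, 2015, Corollary 6.2.1).

**(F4)** Let a set of matrices have Frobenius radius $a$ and operator-norm radius $b$. Let $\gamma=\int_0^b\sqrt{\log\mathcal N(u)}\,du$, where $\mathcal N(u)$ is its covering number in operator norm. For a standard Gaussian vector $\xi$,

$$\sup_Q\big|\|Q\xi\|_2^2-\|Q\|_F^2\big|\le c\{\gamma(\gamma+a)+ab\}+z$$

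with probability at least $1-2\exp[-c^{-1}\min\{z^2/(b^2(\gamma+a)^2),\,z/b^2\}]$ (Krahmer *et al.*, 2014, Theorem 3.1 and (2.1)).

### S.2 Proofs of Propositions 2.1 and 3.1

*Proposition 2.1.* (a) Let $W=\operatorname{col}(C^*)$. Almost surely, $X$ is injective on $W+\mathbb R^J$ for every $J$ of size $s$. Thus an $s$-sparse vector $u$ satisfies $Xu\in\operatorname{col}(Y)$ exactly when $u\in W$. These vectors span $W$, and $C^*$ is the unique solution of $XC=Y$ with columns in $W$.

(b) Take $\Gamma=I$, $D^*=I$, a fixed $U^*$, and a uniformly distributed $V^*$. Let $P$ project onto $\ker(XU^*)$. Given $X$, replacing $V^*$ by $V^*(I-2P)$ preserves the prior and the data. The risk is therefore at least $\mathbb E\|U^*PV^{*T}\|_F^2\ge r-n$.

(c) Fill a fixed $rs\times r$ block with independent standard normal entries. In each column, the component in the kernel of the corresponding design is independent of the data. This kernel has dimension at least $rs-n$. ∎

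*Proposition 3.1.* The sparsity claims follow from $\Theta^*=\sum_kd_k^{*2}u_k^*u_k^{*T}$. Let $C_0$ be $C^*$ with its rows in $H$ set to zero. Then $\Theta^{*[H]}=C_0C_0^T$ has the same column space as $C_0$, which gives (4). ∎

### S.3 Uniform Bounds for the Gram Regression

For $H\subset H'\subset[p]$ with $|H'|\le m$, define

$$\mathcal C(H,H')=\{a\Theta^{*[H']}+S^{[H]}:\ a\in\mathbb R,\ S\in\mathcal M_{3m}\}.$$

These matrices can have dense rows, inherited from $\Theta^*$. For a sufficiently large $c$, let $\epsilon=\epsilon_1+\epsilon_2$, where

$$\epsilon_1=c\sigma\|C^*\|_F\sqrt{\frac{m\log p}{n}},\qquad \epsilon_2=\frac{c\sigma^2m\sqrt q\log p}{n}.$$

**Lemma S.1.** *If $n\ge cm\log^4p$, then with probability at least $1-p^{-2}$, for all such $H,H'$ and all $\Delta\in\mathcal C(H,H')$,*

$$\alpha^{-1}\|\Delta\|_F\le\|\mathcal A_H(\Delta)\|_F\le\alpha\|\Delta\|_F, \tag{8}$$

$$|\langle\mathcal A_H(\Delta),N\rangle|\le\epsilon\|\Delta\|_F. \tag{9}$$

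*Proof.* There are at most $(2p+1)^m\le p^{2m}$ pairs $(H,H')$. We fix one pair and obtain failure probabilities small enough for a union bound. Regard all coefficient matrices as indexed by $H^c$. Put $\Theta=\Theta^{*[H']}$ and $\bar m=\min(6m,p)$.

*Step 1: separating the dense part.* Let $S_0$ be a nearest point to $\Theta$ in $\mathcal M_{3m}$, in Frobenius norm. Set $F=(\Theta-S_0)/\|\Theta-S_0\|_F$, with $F=0$ if $\Theta=S_0$. Since $\mathcal M_{3m}$ is closed under scalar multiplication,

$$\|a\Theta+S\|_F\ge|a|\,\|\Theta-S_0\|_F\qquad(S\in\mathcal M_{3m}).$$

Every $\Delta\in\mathcal C(H,H')$ of norm one can therefore be written as

$$\Delta=\beta F+S',\qquad|\beta|\le1,\quad S'\in\mathcal M_{\bar m},\quad\|S'\|_F\le2. \tag{10}$$

The matrix $F$ is deterministic and belongs to $\mathcal C(H,H')$.

*Step 2: multiplication on the right.* Condition on $A_H$ and $B_H$, and put $n'=n-|H|\ge n/2$. Gaussian conditioning gives

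$$\|\mathcal A_H(\Delta)\|_F=(n'/n)\|\tilde A\Delta\tilde B^T\|_F.$$

Here $\sqrt{n'}\tilde A$ and $\sqrt{n'}\tilde B$ are independent, each with $n'$ independent $N(0,\Gamma')$ rows. The Schur complement $\Gamma'$ has eigenvalues in $[1/\kappa,\kappa]$, because its inverse is a principal submatrix of $\Gamma^{-1}$.

Apply (F1) to each of the at most $p^{\bar m+1}$ subspaces spanned by one row of $\Theta$ and up to $\bar m$ coordinate vectors. With probability at least $1-e^{-n/c}$, all vectors $v$ in these subspaces satisfy

$$(2\kappa)^{-1}\|v\|_2^2\le\|\tilde Bv\|_2^2\le2\kappa\|v\|_2^2. \tag{11}$$

Fix such a $\tilde B$, and let $\mathcal T=\{\Delta\tilde B^T:\Delta\in\mathcal C(H,H'),\ \|\Delta\|_F=1\}$. Applying (11) row by row shows that each member of $\mathcal T$ has squared Frobenius norm in $[1/(2\kappa),2\kappa]$. Likewise, $\|F\tilde B^T\|_F\le\sqrt{2\kappa}$.

*Step 3: covering $\mathcal T$.* We use Maurey's sampling argument, as in Rudelson and Vershynin (2008). Take $S\in\mathcal M_{\bar m}$ with $\|S\|_F\le1$, and put $\pi_{ij}=(S_{ij}^2+\bar m^{-2})/2$ on its support. Then

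$$\sum\pi_{ij}\le1,\qquad S_{ij}^2/\pi_{ij}\le2,\qquad|S_{ij}|/\pi_{ij}\le\bar m.$$

Let $\iota_i$ be the $i$th coordinate vector and $\tilde b_j$ the $j$th column of $\tilde B$. Let $Q=(S_{ij}/\pi_{ij})\iota_i\tilde b_j^T$ with probability $\pi_{ij}$, and $Q=0$ otherwise. Then $\mathbb EQ=S\tilde B^T$ and $\|Q\|_2\le\sqrt{2\kappa}\,\bar m$.

The matrix $\mathbb EQQ^T$ is diagonal, with entries at most $4\kappa\bar m$. Also, $\mathbb EQ^TQ=\sum_jw_j\tilde b_j\tilde b_j^T$, where $0\le w_j\le2\bar m$ and $\sum_jw_j\le2\bar m^2$. Thus $w/(2\bar m)$ is a convex combination of indicators of sets of size at most $\bar m$. By (11), $\|\mathbb EQ^TQ\|_2\le4\kappa\bar m$.

The $\tilde b_j$ span a space of dimension at most $p$, so (F3) applies with $a+b\le2p$. For $1/p\le u\le1$, some average of $\nu=\lceil\bar m\log p/u^2\rceil$ values of $Q$ is within $cu$ of $S\tilde B^T$ in operator norm. Rounding their coefficients to multiples of $1/p$ adds at most $cu$ to the error. There are at most $p^{5\nu}$ rounded averages. Together with (10), this gives

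$$\log\mathcal N(\mathcal T,cu)\lesssim m\log^2p/u^2\qquad(1/p\le u\le1).$$

At smaller radii, use the volume bound $p^2\log(c/u)$. The entropy integral of $\mathcal T$ is consequently at most $c\sqrt m\log^2p$.

*Step 4: multiplication on the left.* For $\Phi\in\mathcal T$, we have $\|\tilde A\Phi\|_F=\|Q_\Phi\xi\|_2$, where $\xi$ is standard Gaussian and

$$Q_\Phi=n'^{-1/2}I_{n'}\otimes(\Phi^T\Gamma'^{1/2}).$$

In (F4), these matrices have $a\lesssim1$, $b\lesssim n^{-1/2}$ and $\gamma\lesssim\sqrt{m/n}\log^2p$. The uniform deviation is therefore at most $1/(4\kappa^2)$ with probability at least $1-2e^{-n/c}$. Since $\|Q_\Phi\|_F^2\in[1/(2\kappa^2),2\kappa^2]$ and $n'/n\in[1/2,1]$, we obtain (8).

*Step 5: the noise.* For a nonnegative vector $x$, let $x_{(\bar m)}$ be the sum of its $\bar m$ largest entries. For nonnegative $x,y$ and $G\in\mathcal G_{\bar m}$,

$$\sum_{(i,j)\in G}x_iy_j\le3x_{(\bar m)}y_{(\bar m)}. \tag{12}$$

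Indeed, the rows with the $\bar m$ largest $x_i$ contribute at most $x_{(\bar m)}y_{(\bar m)}$, and so do the columns with the $\bar m$ largest $y_j$. Each of the at most $\bar m^2$ remaining terms is at most $x_{(\bar m)}y_{(\bar m)}/\bar m^2$.

Condition on designs satisfying (8), $\|A_J\|_2,\|B_J\|_2\lesssim1$ for all $|J|\le\bar m$, and $\|X_iC^*\|_F\lesssim\sqrt n\|C^*\|_F$ for $i=1,2$. By (F1) and (F2), the additional conditions fail with probability at most $e^{-n/c}$. Put

$$\phi=\sqrt n\|C^*\|_F+\sigma\sqrt{mq\log p},\qquad z=c\sqrt{m\log p},\qquad\Psi=\mathcal A_H(F).$$

By (F2), except with probability $(p^{\bar m}+1)e^{-z^2/2}$,

$$\|\Psi^TY_1\|_F\lesssim\phi,\qquad\max_{|J|\le\bar m}\|(P_1A_J)^TY_1\|_F\lesssim\phi.$$

Condition also on such an $E_1$. Then $\langle\Psi,Y_1E_2^T\rangle$ is centered Gaussian with standard deviation at most $c\sigma\phi$.

For the sparse part of (10), put $f_i=Y_1^TP_1A\iota_i$, $b_j=P_2B\iota_j$, and

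$$g(E)=\max_{G\in\mathcal G_{\bar m}}\Big\{\sum_{(i,j)\in G}(f_i^TE^Tb_j)^2\Big\}^{1/2}.$$

Thus $|\langle\mathcal A_H(S'),Y_1E_2^T\rangle|\le2g(E_2)$. Each $f_i^TE_2^Tb_j$ is centered Gaussian with standard deviation at most $c\sigma\|f_i\|_2$. The bound on a maximum of $p^2$ Gaussian variables, followed by (12), gives

$$\mathbb Eg(E_2)\lesssim\sigma\sqrt{\log p}\,\max_G\Big(\sum_{(i,j)\in G}\|f_i\|_2^2\Big)^{1/2}\lesssim\sigma\phi\sqrt{m\log p}.$$

Applying (12) with $x_i=\|f_i\|_2^2$ and $y_j=\|E^Tb_j\|_2^2$ gives $g(E)\lesssim\phi\|E\|_F$. Since $g$ is a seminorm, it is $c\phi$-Lipschitz. By (F2) and (10),

$$|\langle\mathcal A_H(\Delta),Y_1E_2^T\rangle|\lesssim\sigma\phi\sqrt{m\log p}\,\|\Delta\|_F$$

for all $\Delta\in\mathcal C(H,H')$, except with probability $3e^{-z^2/2}$.

The term $E_1(X_2C^*)^T$ is handled by exchanging the two blocks and using $X_2C^*$ in place of $Y_1$. Dividing by $n$ and taking the union bound proves (9). ∎

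### S.4 The Refitting Step

**Lemma S.2.** *Let $\hat\Theta$ and $H$ depend only on the first two blocks, with $|H|\le m$. Put $\delta=\|\hat\Theta-\Theta^{*[H]}\|_F$. If $n\ge c(r+m+\log p)$, then with probability at least $1-p^{-2}$,*

$$\|\hat C-C^*\|_F^2\lesssim\sqrt r\,\delta+\sigma^2r(m+q+\log p)/n.$$

*If $H=\emptyset$, the first term can be replaced by $\min(\sqrt r\,\delta,\ \delta^2/d_r^{*2})$.*

*Proof.* Let $P$ project onto $\hat W^\perp$, and let $C_0$ be $C^*$ with its rows in $H$ set to zero. Then $PC^*=PC_0$ and $P\hat\Theta_r=0$. Since $C_0C_0^T$ has rank at most $r$,

$$\|PC_0C_0^T\|_F\le\|\hat\Theta_r-C_0C_0^T\|_F\le2\delta.$$

It follows that $\|PC^*\|_F^2=\operatorname{tr}(PC_0C_0^TP)\le2\sqrt r\,\delta$. The nonzero singular values of $C^*$ are at least $d_r^*/\sqrt\kappa$. Hence, when $H=\emptyset$, we also have $\|PC^*\|_F^2\le4\kappa\delta^2/d_r^{*2}$.

The matrix $(I-P)C^*$ is feasible in (6), and $\Delta=\hat C-(I-P)C^*$ has rank at most $2r$. Comparing objective values gives

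$$\|X_3\Delta\|_F\le2\|X_3PC^*\|_F+2\sqrt{2r}\,\|P_3E_3\|_2,$$

where $P_3$ projects onto $X_3\hat W$. Condition on $\hat W$, whose dimension is at most $r+m$. By (F1) and (F2), with the stated probability,

$$\|X_3\Delta\|_F\ge\sqrt n\|\Delta\|_F/c,\qquad\|X_3PC^*\|_F\lesssim\sqrt n\|PC^*\|_F,$$

and $\|P_3E_3\|_2^2\lesssim\sigma^2(r+m+q+\log p)$. Since $r\le q$, the result follows. ∎

### S.5 Proof of Theorem 5.1

Work on the event of Lemma S.1. The analysis of the rounds is deterministic.

*Step 1: a monotone residual.* For the current $G$ and $H$, define

$$\mathcal L=\{ASB^T:\operatorname{supp}S\subset G\}+\{Q\in\mathbb R^{n\times n}:P_1QP_2=0\}.$$

This subspace grows as pairs and hubs are added. Let $\Pi$ project onto $\mathcal L^\perp$. Then $\Pi Q$ is the residual from the fit (5) with $Q$ in place of $M$. In particular, $R(G)=\Pi M$.

Let $\Lambda$ be the restriction of $\Theta^*$ to the open pairs. Since $A(\Theta^*-\Lambda)B^T\in\mathcal L$, we may define

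$$R^*=\Pi(A\Theta^*B^T)=\Pi(A\Lambda B^T),\qquad f=\|\Lambda\|_F,\qquad\rho=\|R^*\|_F.$$

Both $f$ and $\rho$ are nonincreasing over the rounds. If $S$ is supported on $G\cap(H^c)^2$, then $\Lambda-S\in\mathcal C(H,H)$ and $\|\Lambda-S\|_F\ge f$. Since $\rho=\min_S\|\mathcal A_H(\Lambda-S)\|_F$, (8) gives

$$f/\alpha\le\rho\le\alpha f. \tag{13}$$

*Step 2: progress in one round.* Use primes for quantities at the end of round $t$, and put $Z_+=Z_{G'\setminus G}$.

For each $\Delta\in\{\Lambda,\Lambda',Z_+\}$, we have $\Pi(A\Delta B^T)=\mathcal A_H(\Delta-S)$ for some $S$ supported on $G\cap(H^c)^2$. Both $\Delta$ and $\Delta-S$ belong to $\mathcal C(H,H)$ or $\mathcal C(H,H')$. By (8), $\|\Delta-S\|_F\le\alpha^2\|\Delta\|_F$. Hence

$$\|\Pi(A\Delta B^T)\|_F\le\alpha\|\Delta\|_F,\qquad|\langle\Pi(A\Delta B^T),N\rangle|\le\alpha^2\epsilon\|\Delta\|_F. \tag{14}$$

Now write

$$\rho^2=\langle R^*,\Pi\{A(\Lambda-\Lambda')B^T\}\rangle+\langle R^*,A\Lambda'B^T\rangle.$$

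The matrix $\Pi\{A(\Lambda-\Lambda')B^T\}$ lies in $\mathcal L'$ and has norm at most $2\alpha f$. The projection of $R^*$ onto $\mathcal L'$ has norm $(\rho^2-\rho'^2)^{1/2}$. Thus the first term is at most $2\alpha f(\rho^2-\rho'^2)^{1/2}$.

Since $R(G)=R^*+\Pi N$, (14) bounds the second term by $\langle Z,\Lambda'\rangle+\alpha^2\epsilon f$. Applying (14) to the identity $\|Z_+\|_F^2=\langle R(G),AZ_+B^T\rangle$ gives

$$\|Z_+\|_F\le\alpha\rho+\alpha^2\epsilon\le\alpha^2(f+\epsilon).$$

A pair that is still open was available at each of the $k_t$ selections. Its absolute score is therefore at most $\|Z_+\|_F/\sqrt{k_t}$. Combining these bounds,

$$\rho^2\le2\alpha f(\rho^2-\rho'^2)^{1/2}+\alpha^2\epsilon f+\alpha^2(f+\epsilon)\|\Lambda\|_1/\sqrt{k_t}. \tag{15}$$

Call a round *good* if $f>4\alpha^4\epsilon$ and $\sqrt{k_t}\ge8\alpha^4\|\Lambda\|_1/f$. In a good round, each of the last two terms of (15) is at most $f^2/(4\alpha^2)\le\rho^2/4$. Using (13), we obtain

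$$\rho'^2\le\{1-1/(16\alpha^4)\}\rho^2. \tag{16}$$

*Step 3: counting rounds.* Geometric decay alone would not give exact recovery in a bounded number of rounds. We therefore charge rounds to entries of comparable magnitude, an idea related to Zhang's (2011) analysis of orthogonal matching pursuit.

Suppose all $T$ rounds start with $f>4\alpha^4\epsilon$. Assign a round to level $\ell\in\mathbb Z$ if it starts with $2^{\ell-1}<f\le2^\ell$. The rounds at each level are consecutive. Let $K_\ell$ count the entries of $\Theta^*$ with absolute value in $(2^\ell p^{-2},2^\ell]$.

At a visited level, $K_\ell\ge1$, because the largest entry of $\Lambda$ has absolute value between $f/p$ and $f$. Moreover,

$$\|\Lambda\|_1\le\sqrt{K_\ell}\,f+2^\ell\le3\sqrt{K_\ell}\,f.$$

Every round at this level with $k_t\ge576\alpha^8K_\ell$ is therefore good. By the definition of $k_t$, such a round occurs among any $\lceil1152\alpha^8K_\ell\rceil$ consecutive rounds.

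By (13), the starting values of $\rho$ at one level differ by a factor of at most $2\alpha^2$. By (16), the number of good rounds at that level is bounded in terms of $\alpha$. The level thus contains at most $cK_\ell$ rounds. Each nonzero entry of $\Theta^*$ contributes to at most $1+2\log_2p$ of the $K_\ell$, so

$$T\le c\sum_\ell K_\ell\le c\,rs^2\log p.$$

This constant depends only on $\alpha$. A larger $c_0$ gives a contradiction. Hence $f\le4\alpha^4\epsilon$ at termination, including when $\epsilon=0$.

*Step 4: the final error.* Put $S=\hat\Theta(G)-\Theta^*_{G\cap(H^c)^2}$. The normal equations of (5) give

$$\|\mathcal A_H(S)\|_F^2=\langle\mathcal A_H(S),\mathcal A_H(\Lambda)+N\rangle.$$

By (8) and (9), $\|S\|_F\le\alpha^4f+\alpha^2\epsilon$. Therefore

$$\|\hat\Theta(G)-\Theta^{*[H]}\|_F=\|S-\Lambda\|_F\lesssim\epsilon.$$

Since $m\lesssim s\sqrt r\log p$ and $r\le q$,

$$\sqrt r\,\epsilon_1\lesssim\|C^*\|_F\sqrt\psi,\qquad\sqrt r\,\epsilon_2\lesssim\psi,\qquad\sigma^2r(m+q+\log p)/n\lesssim\psi. \tag{17}$$

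Condition (7) implies the sample size requirements of both lemmas. Lemma S.2 completes the proof. ∎

### S.6 Proof of Theorem 5.2

Let $m_0=\lceil s\sqrt r\rceil$. By Proposition 3.1, $G^*=\operatorname{supp}\Theta^*$ belongs to $\mathcal G_{m_0}$.

Consider one iteration, with selected set $G$. If a pair in $G^*$ is rejected because its row is full, that row contains at least $m-m_0$ selected pairs outside $G^*$ with absolute scores at least as large. The row contains at most $m_0$ pairs of $G^*$. The squared scores of all pairs of $G^*$ rejected for this reason thus sum to at most $\|Z_{G\setminus G^*}\|_F^2/(\lambda-1)$. The same bound applies to full columns and to the total size constraint. Hence

$$\|Z_{G^*\setminus G}\|_F\le\sqrt{3/(\lambda-1)}\,\|Z_{G\setminus G^*}\|_F\le\tfrac12\alpha^{-4}\|Z_{G\setminus G^*}\|_F.$$

Let $\Omega=G\cup G^*\cup\operatorname{supp}\Theta_t\in\mathcal G_{3m}$. Since $Z_G-\Theta^*=(Z-\Theta^*)_{G\cup G^*}-Z_{G^*\setminus G}$,

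$$\|\Theta_{t+1}-\Theta^*\|_F\le(1+\tfrac12\alpha^{-4})\|(Z-\Theta^*)_\Omega\|_F.$$

On matrices supported on $\Omega$, the self-adjoint map $S\mapsto(A^TASB^TB)_\Omega$ has spectrum in $[\alpha^{-2},\alpha^2]$, by (8). Together with (9), this gives

$$\|(Z-\Theta^*)_\Omega\|_F\le(1-\alpha^{-4})\|\Theta_t-\Theta^*\|_F+\epsilon.$$

Iterating, $\delta=\|\Theta_T-\Theta^*\|_F\lesssim\epsilon_0+\epsilon_1+\epsilon_2$, where $\epsilon_0=e^{-T/c}\|C^*\|_F^2$.

If $\epsilon_1$ is the largest of these three terms, then $\|C^*\|_F^2\le\kappa rd_1^{*2}$ gives $\delta^2/d_r^{*2}\lesssim(d_1^*/d_r^*)^2\psi$. Otherwise, (17) gives $\sqrt r\,\delta\lesssim\sqrt r\,\epsilon_0+\psi$. Apply Lemma S.2 with $H=\emptyset$. ∎

### S.7 Proof of Theorem 5.3

Given $C=C^*$, the vectorized matrices $X$ and $Y$ are each standard Gaussian, with cross-covariance $R=I_n\otimes C$. Let $h_\mu$ denote the orthonormal multivariate Hermite polynomials. Their generating function gives

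$$\sum_{\mu,\nu}\frac{a^\mu b^\nu}{\sqrt{\mu!\nu!}}\,\mathbb E_C\{h_\mu(X)h_\nu(Y)\}=\exp(a^TRb).$$

The expectations vanish unless $|\mu|=|\nu|$. For $|\mu|=|\nu|=j$, they form the matrix of $R^{\otimes j}$ on symmetric tensors, in orthonormal bases. Denote this map by $\operatorname{Sym}^j(R)$. With $C'$ an independent copy of $C$,

$$w_j:=\sum_{|\mu|=|\nu|=j}\big[\mathbb E_{\mathbb P}\{h_\mu(X)h_\nu(Y)\}\big]^2=\mathbb E\operatorname{tr}\operatorname{Sym}^j(I_n\otimes C'C^T).$$

By the Cauchy–Schwarz inequality, it suffices to show that $w_j\le\tau^j$ for $1\le j\le L$.

The trace of a $j$th symmetric power is the sum of all degree-$j$ monomials in the eigenvalues. Its absolute value is at most the $j$th power of the sum of their moduli.

Let $J$ be the intersection of the row supports of $C$ and $C'$. The matrix $C'C^T$ has the same nonzero eigenvalues as its principal submatrix on $J$, because the traces of all their powers agree. The sum of eigenvalue moduli is at most the nuclear norm, and hence at most the entrywise $\ell_1$ norm. Therefore

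$$w_j\le n^j\,\mathbb E\|(C'C^T)_{J\times J}\|_1^j. \tag{18}$$

We need two moment bounds. A coordinate of a uniform unit vector in $\mathbb R^a$ has $L^j$ norm at most $\sqrt{j/a}$. A hypergeometric variable with mean $\zeta$ has $L^j$ norm at most $\zeta+j$, since its factorial moments are bounded by those of a Poisson variable with the same mean.

Let $v$ and $v'$ be columns of the two independent loading matrices, and let $I=\operatorname{supp}v$. The overlap of their supports is hypergeometric with mean $s_v^2/q$. Thus $\|v'_I\|_2^2$ has $L^j$ norm at most $(s_v^2/q+j)\,2j/s_v$. Conditioning on $I$ and $v'$ gives

$$\|\langle v,v'\rangle\|_{L^j}\le j\sqrt{2(1/q+j/s_v^2)}\le\frac{2j^{3/2}}{\min(s_v,\sqrt q)}.$$

Given the predictor supports, each entry in (18) is $d^2$ times a product of three independent variables. Two are coordinates of uniform unit vectors in $\mathbb R^s$, and the third is such an inner product. Also, $|J|$ is hypergeometric with mean $(rs)^2/p\le1$, so $|J|^2$ has $L^j$ norm at most $9j^2$. Minkowski's inequality now yields

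$$w_j^{1/j}\le n\cdot9j^2\cdot d^2\cdot\frac js\cdot\frac{2j^{3/2}}{\min(s_v,\sqrt q)}\le\tau.\qquad∎$$

### S.8 Proof of Theorem 5.4

Step 1 follows Ma and Wu (2015) and Brennan *et al.* (2018). Gao *et al.* (2017) gave a related reduction for sparse canonical correlation analysis. Each symbol $\Xi$ below denotes a fresh standard Gaussian matrix. Put

$$\beta^2=\frac{d^2}{1-d^2},\qquad\theta=3\beta\sqrt n,\qquad k=\left\lceil\frac{288n\beta^2\log p}{s}\right\rceil,\qquad\mu=\theta\sqrt{\frac2{ks}}.$$

Then $\beta\le1$, $\theta\to\infty$, $k=o(\sqrt r)$ and $\mu\le1/(4\sqrt{\log p})$.

*Step 1: Gaussian entries.* Let $\varphi_\mu$ be the $N(\mu,1)$ density. Replace each one in the binary matrix by a draw from $\varphi_\mu$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, using rejection sampling.

The function $2\varphi_0-\varphi_\mu$ is negative only beyond $(\log2)/\mu+\mu/2$, and its negative mass is at most $p^{-3}$. A uniform bit is therefore mapped to within total variation $p^{-3}$ of $N(0,1)$. There are at most $2p$ entries, so the total error is $o(1)$.

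Add and subtract one common standard Gaussian matrix, and divide by $\sqrt2$. This gives two matrices $Z_0,Z_0'$ with independent standard Gaussian noise. Their common mean is zero under the null. Under the alternative it is $\theta u_0v_0^T$, where $u_0$ and $v_0$ are the normalized indicators of the planted sets.

*Step 2: adding $r-1$ factors.* Draw a Haar orthogonal matrix $[O_1,O_2]$ of order $2r$, where $O_1$ has $r-1$ columns. Form the block $Z_0O_2^T+\Xi O_1^T$. For each column $v$ of $O_1$, form another block $\theta uv^T+\Xi$, where $u$ is the normalized indicator of a fresh random $s$-subset of $[p_0]$.

Stack the $r$ blocks in random order to obtain $Z$. Under the alternative,

$$Z=\theta U_0V^T+\Xi,$$

where $U_0$ has disjointly supported unit columns and $V$ is a uniform orthonormal frame. By exchangeability, the position $I$ of the first block is uniform and independent of $(U_0,V,Z)$.

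*Step 3: regression data.* Draw an $n\times q$ standard Gaussian matrix $Y$. By (F1), $\|Y\|_2\le3\sqrt n$ with probability $1-o(1)$. On this event, set

$$X=\frac{YZ^T}{3\sqrt n}+\Big(I_n-\frac{YY^T}{9n}\Big)^{1/2}\Xi.$$

Given $(Y,U_0,V)$, this equals $\beta YVU_0^T$ plus standard Gaussian noise. Thus, up to total variation $o(1)$, the data follow (1) with

$$\Gamma=I_p+\beta^2U_0U_0^T,\qquad C^*=\frac{\beta}{1+\beta^2}U_0V^T,\qquad\Sigma=I_q-d^2VV^T.$$

Taking $U^*=U_0/\sqrt{1+\beta^2}$ shows that this model belongs to the stated class.

*Step 4: the test.* Run the estimator, stopping it at its polynomial time bound. Let $\hat C_I$ be block $I$ of its output, and put $Q=\hat C_IO_2$. Declare a planted submatrix if $Q\ne0$ and

$$\langle Q,Z_0'\rangle>\theta\|Q\|_F/2.$$

The noise in $Z_0'$ is independent of $Q$, so the error probability under the null is $o(1)$.

Under the alternative, all blocks of $C^*$ have the same norm. When the estimator succeeds, at most a fraction $4\eta$ of the blocks have relative Frobenius error above $1/2$. Hence, with probability at least $1-5\eta-o(1)$, the angle between $Q$ and $u_0v_0^T$ is at most $\pi/6$. The statistic $\langle Q,Z_0'\rangle/\|Q\|_F$ is then conditionally normal, with variance one and mean at least $\sqrt3\,\theta/2$. It exceeds $\theta/2$ with probability $1-o(1)$. ∎
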